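# End-to-End Tracking Through Black Boxes: Accuracy and Instrumentation of Infinite-Server Networks with Log-Concave Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor must identify the exit of a given transaction from a queueing network. It sees exact timestamps at every queue, but identifiers only at instrumented queues; the others are black boxes. We study the best accuracy that any tracker can attain in a stationary network of infinite-server queues with Poisson arrivals and log-concave service densities. For queues in tandem, we determine the logarithm of this accuracy up to absolute constant factors, at every load and for every set of black boxes. A dynamic program then allocates an instrumentation budget so that the error probability is within an absolute constant factor of the optimum. For long tandems with fixed arrival rate and comparable service variances, we find the exact asymptotics of the best accuracy with $m\to\infty$ black boxes. It is attained by making the black boxes consecutive. In the same setting, if $m\gg\log n$ black boxes are scattered evenly or at random among $n$ queues, then instrumenting all the others gains asymptotically nothing. Finally, for a fixed network with Markov routing, we find the accuracy up to $o(1/\lambda)$ as the arrival rate $\lambda$ grows.

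## 1. Introduction

A transaction in a distributed system passes through many components, and a monitor has to decide which response belongs to which request. An instrumented component links each arrival to its departure. A black box logs only the times of these events, and parallel service makes their correspondence uncertain. Since instrumentation is costly, Anandkumar, He, Bisdikian and Agrawal [1] asked which components should receive it under a budget.

Their motivation is end-to-end monitoring, but their objective is a sum of per-queue accuracies. The optimal allocation for that objective is a ranking of the queues.

End-to-end accuracy does not decompose in this way. Two transactions confused by a black box leave it close together. A second black box immediately downstream tends to confuse the same pair, so the two losses overlap. If instrumented queues come in between, the pair drifts apart and each member is confused with new neighbors, so the losses multiply. The positions of the black boxes therefore matter.

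This raises three questions. How accurate can end-to-end tracking be for a given set of black boxes? How should the budget be spent? How much can be lost by ranking queues individually?

### 1.1 Technical Approach and Contributions

**Model:** We use the infinite-server model of [1], with Poisson arrivals of rate $\lambda$, exact timestamps and log-concave service densities. These include the exponential and uniform densities, and gamma and Weibull densities of shape at least one. Our upper bounds hold for every tracker.

**Accuracy of every allocation:** For a tandem with black boxes $U$, we define an index $W(U)$ by a recursion involving only $\lambda$ and the service variances. The optimal accuracy lies between $e^{-70W(U)}$ and $e^{-cW(U)}$, where $c>0$ is absolute (Theorem 1).

**Allocation strategy:** The index can be minimized exactly, even with unequal integer costs. This gives an allocation for the tandem whose error probability is within an absolute constant factor of the optimum (Corollary 1). Neither heuristic of [1] has such a guarantee for end-to-end tracking.

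**Long tandems:** Fix $\lambda$ and keep the variances bounded above and below. With $m\to\infty$ black boxes, the best accuracy is asymptotic to $1/(\lambda\sqrt{2\pi V_m})$, where $V_m$ is the least total variance of $m$ consecutive queues (Theorem 2). In contrast, $m\gg\log n$ evenly or randomly placed black boxes reduce the accuracy to that of a monitor which sees only the two ends of the tandem (Theorem 3).

**General routing:** For a fixed network and $\lambda\to\infty$, we compute the accuracy up to $o(1/\lambda)$. It is governed by the first and last black boxes on a route (Theorem 4).

**Non-goals:** Theorems 1–3 concern tandems only. We do not optimize the absolute constants, and we do not treat heavy-tailed service, processor sharing or clock noise.

### 1.2 Related Work

Tracing through black boxes has a long history in systems research, from the inference of causal paths [3] to the reconstruction of individual request traces [4]. Maximum-likelihood matching of timestamps is studied in [2], where first-in first-out (FIFO) matching is shown to be optimal at one queue with log-concave service. The closest work is [1]. It introduces local identifiers and the budget problem, and proposes ranking queues by load factor or by the probability of a busy period of size one. We keep its observation model and study the end-to-end objective.

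In anonymous communication, a black box corresponds to an honest stop-and-go mix [5], and an instrumented queue to a compromised one. Danezis [6] evaluates a single mix through its delay distribution, in the spirit of the one-queue case of Theorem 4. Das et al. [7] bound an adversary's advantage in two unlinkability games on such networks. One black box is also a geometric planted matching problem. Kunisky and Niles-Weed [8] give recovery thresholds and raise the question of tracking over many snapshots. Fan, Wee and Yang [9] analyze the posterior for two snapshots in one dimension. We know of no earlier characterization of optimal accuracy for an arbitrary placement of black boxes.

Several of our tools are borrowed. The relation between hitting probabilities, capacity and electrical networks on trees is classical [10, 11], and the first-passage argument in Appendix D.1 adapts that of [11]. Our upper bounds reduce the posterior to an averaging process whose sites move. Averaging on fixed graphs, including its concentration around the mean, is studied in [12, 13].

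*Organization:* Section 2 gives the model. Section 3 treats tandems at arbitrary load, Section 4 long tandems, and Section 5 general networks in heavy traffic. Section 6 concludes. The longer proofs are in the appendices.

## 2. System Model and Formulation

### 2.1 System Model

There are $n$ infinite-server queues. Transactions enter according to a Poisson process of rate $\lambda$ on $\mathbb R$. Each independently follows a Markov route that eventually exits, and moves between queues instantly. Given the routes, all service times are independent. At queue $k$ they have a log-concave density $f_k$ on $[0,\infty)$, with variance $\sigma_k^2$.

In a *tandem*, every route is $1,2,\dots,n$. For $j\le k$ we then write
$$\sigma[j,k]^2=\sum_{i=j}^k\sigma_i^2,\qquad a[j,k]=a[k,j]=\lambda\,\sigma[j,k].$$
Roughly, $a[j,k]$ is the number of neighbors with which a transaction can change order in queues $j,\dots,k$.

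Let $U$ be the set of black boxes. The monitor knows the model and sees all arrival timestamps and all departure timestamps at each queue. At a queue outside $U$, it also sees which arrival and departure belong to the same visit.

### 2.2 Problem Formulation

We add a *tagged* transaction that enters at time $0$. For Poisson arrivals, this describes a typical transaction. A *tracker* is any rule, possibly randomized, that selects an exit timestamp from the observations. Define
$$A(U)=\sup_{\text{trackers}}\mathbb P[\text{the selected timestamp is the exit of the tagged transaction}].$$
Enlarging $U$ cannot increase $A(U)$. Given nonnegative integer costs $c_k$ and an integer budget $E$, the allocation problem is
$$A^*=\max\Big\{A(U):\ \sum_{k\notin U}c_k\le E\Big\}.\tag{1}$$
With unit costs, this amounts to choosing $m=n-E$ black boxes.

## 3. Tandems at Arbitrary Load

### 3.1 An Index of Confusion

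Place the queues along an axis, giving queue $k$ the interval
$$J_k=\Big[\lambda^2\sum_{i<k}\sigma_i^2,\ \lambda^2\sum_{i\le k}\sigma_i^2\Big).$$
A *dyadic interval* has the form $[i2^h,(i+1)2^h)$ with $i,h\in\mathbb Z$. Let $D_k$ be the leftmost of the longest dyadic intervals in $J_k$, so that $|D_k|\ge|J_k|/4$. The *root* is the shortest interval $[0,2^h)$ containing every $J_k$. A *node* is a dyadic subinterval of the root that contains some $D_k$. The nodes form a tree with leaves $D_1,\dots,D_n$, and each node has at most two children.

Put $a(D)=\sqrt{|D|}$. Call $D$ *light* if $a(D)\le1$, and *heavy* otherwise. For a leaf, let $s(D_k)=\infty$ if $k\in U$ and $s(D_k)=0$ if not. For any other node, let $s(D)$ be the sum of $W$ over its children, where
$$W(D)=\begin{cases}\big(1/s(D)+1/a(D)\big)^{-1},&D\text{ light},\\[2pt] \min\{s(D),\,1+\log a(D)\},&D\text{ heavy}.\end{cases}\tag{2}$$
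Here $1/0=\infty$ and $1/\infty=0$. The *index* $W(U)$ is the value at the root.

The first rule discounts repeated confusion of the same pair. The second reflects the option of ignoring the inside of a block and guessing among the plausible departures, whose number is of order $a(D)$.

### 3.2 Tracking Accuracy

**Theorem 1 (Accuracy of Every Allocation).** *There is an absolute constant $c>0$ such that, for every tandem with log-concave service densities, every $\lambda>0$ and every $U$,*
$$e^{-70\,W(U)}\le A(U)\le e^{-c\,W(U)}.$$
*The lower bound is achieved by a tracker that needs only $\lambda$ and the service means and variances.*

*Proof:* See Appendix D. □

In particular, the optimal error probability is within absolute constant factors of $\min\{1,W(U)\}$. The service means do not enter the index.

### 3.3 Near-Optimal Allocation

**Corollary 1 (Allocation by Dynamic Programming).** *In the setting of Theorem 1, let $H=1+\log_2(\sigma[1,n]/\min_k\sigma_k)$. Using $O(nH(E+1)^2)$ arithmetic operations, one can find a feasible $\hat U$ for (1) such that*
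$$A(\hat U)\ge (A^*)^{C},\qquad 1-A(\hat U)\le C\,(1-A^*),$$
*where $C$ is an absolute constant.*

*Proof:* For each node $D$ and each $e\le E$, compute the least value of $W(D)$ attainable with cost at most $e$ inside $D$. Since (2) is nondecreasing in $s(D)$, it suffices to try each division of $e$ between the children. There are $O(nH)$ nodes. The resulting $\hat U$ minimizes $W$, so Theorem 1 gives the first bound with $C=70/c$. Bernoulli's inequality gives the second. □

For comparison, take $n=m^2$, $\lambda\le1/(2m)$, unit costs and $E=n-m$. Let service be exponential, with mean $1$ at the multiples of $m$ and mean $2$ elsewhere. Both heuristics of [1] leave the multiples of $m$ as black boxes. The root is light, and Lemma 1(a,b) of Appendix B, applied with equal weights, gives $W\ge\lambda m/35$.

On the other hand, $m$ consecutive leaves are covered by at most two nodes with $a(D)\le3\lambda\sqrt m$, so that choice has $W\le6\lambda\sqrt m$. The end-to-end error of the two heuristics is therefore at least of order $n^{1/4}$ times the optimum, however light the traffic.

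## 4. Optimality in Long Tandems

In this section we assume
$$\lambda\text{ is fixed},\qquad 0<\sigma_-\le\sigma_k\le\sigma_+<\infty\ \text{ for all }k.\tag{3}$$
All limits are uniform over log-concave densities satisfying (3).

Suppose $U\subset\{j,\dots,k\}$. The *blind tracker* follows identifiers up to queue $j$ and adds the mean total service time of queues $j,\dots,k$. It selects the next departure from queue $k$ and follows identifiers from there. If $f$ is the density of the centered total service time, its accuracy is $\int_0^\infty f(t)e^{-\lambda t}dt$. The local limit theorem (F2) of Appendix A gives
$$A(U)\ge\frac{1-o(1)}{\lambda\,\sigma[j,k]\sqrt{2\pi}}\qquad(k-j\to\infty).\tag{4}$$

The next result shows that two small groups of well-separated black boxes make the identifiers between them nearly useless.

**Proposition 1 (Two Groups of Black Boxes).** *Assume (3) and fix $\varepsilon>0$. There is $K_0$ such that the following holds for all large $L$, with $K=\lceil K_0\log L\rceil$. Suppose $U$ contains $k_1<\dots<k_{2K}$ with $k_r-k_{r-1}>L^{0.9}$ for all $r$, where $k_0=0$. Suppose the queues strictly between $k_K$ and $k_{K+1}$ have total variance at least $V$, where $0<V\le\sigma_+^2L$. Then*
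$$A(U)\le\frac{1+\varepsilon}{\lambda\sqrt{2\pi V}}.$$

*Proof:* See Appendix E. □

### 4.1 Consecutive Black Boxes

**Theorem 2 (Asymptotically Optimal Allocation).** *For tandems satisfying (3), let $V_m=\min_j\sigma[j,j+m-1]^2$. As $m\to\infty$, uniformly in $n\ge m$,*
$$\max_{|U|=m}A(U)=\frac{1+o(1)}{\lambda\sqrt{2\pi V_m}}.$$
*The blind tracker achieves this when $U$ consists of $m$ consecutive queues of least total variance.*

*Proof:* The lower bound is (4). For the upper bound, write $U=\{u_1<\dots<u_m\}$, and put $L=m$ and $d=\lfloor m^{0.9}\rfloor+1$. For $1\le r\le K$, take $k_r=u_{rd}$ and $k_{K+r}=u_{m-(K-r)d}$. At least $m-2Kd$ consecutive queues lie strictly between $k_K$ and $k_{K+1}$. Their variance is at least $V_m-2Kd\sigma_+^2$, which exceeds $(1-\varepsilon)V_m$ for large $m$. Apply Proposition 1 with $V=(1-\varepsilon)V_m$ and let $\varepsilon\to0$. □

### 4.2 Scattered Black Boxes

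**Theorem 3 (No Gain Under Scattering).** *For tandems satisfying (3), let $n\to\infty$ and $m/\log n\to\infty$, with $m\le n$. If $U=\{\lfloor in/m\rfloor:1\le i\le m\}$, then*
$$A(U)=\frac{1+o(1)}{\lambda\,\sigma[1,n]\sqrt{2\pi}}.$$
*The same holds in probability if $U$ is a uniformly random $m$-subset, even if the service densities are random and dependent on $U$.*

*Proof:* The lower bound is (4). For the upper bound, fix a small $\varepsilon$ and put $L=n$ and $\delta=\varepsilon\sigma_-^2/(2\sigma_+^2)$. At each end of the tandem, mark off $4K$ consecutive blocks of $d=\lfloor\delta n/(4K)\rfloor$ queues. Then $d>n^{0.9}$ for large $n$, and $md/n\to\infty$.

The evenly spaced set eventually meets every block. The random set misses a given block with probability at most $e^{-md/n}$. By Markov's inequality, with probability tending to one it meets at least $K$ even-numbered blocks at each end. Choose one black box from each of $K$ such blocks at each end, and apply Proposition 1 with $V=(1-\varepsilon)\sigma[1,n]^2$. □

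The blind tracker attains the accuracy in Theorem 3 with no instrumentation and no internal timestamps. The logarithmic scale cannot be lowered. Indeed $W(U)=O(m)$ under (3), so Theorem 1 gives $A(U)\ge n^{-1/4}$ when $m$ is at most a small multiple of $\log n$.

Theorem 3 also applies to ranking rules. Draw the service densities independently from one distribution on the class (3). Rank the queues by any score computed from $\lambda$ and the queue's own density, breaking ties uniformly at random. The $m$ queues left as black boxes then form a uniformly random subset. If $m\gg\log n$, every such rule spends its budget for asymptotically no gain. By Theorem 2, the same budget can multiply the accuracy by at least $(1-o(1))\sqrt{\lfloor n/m\rfloor}$.

## 5. General Networks in Heavy Traffic

We now allow any Markov routing, including feedback, and use the following notation.

- $\alpha_v>0$ is the mean number of visits of a transaction to queue $v$.
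- $p_0$ is the probability that a route avoids $U$, and $p_u$ is the probability that its first black box is $u$.
- $U^\circ$ is the set of black boxes from which a transaction can exit without another visit to $U$.
- $G_{uv}(t)\,dt$ is the expected number of departures from $v$ during $dt$ by a transaction that arrives at $u$ at time $0$, for $t\ge0$.

The function $G_{uv}$ is bounded, since it is the convolution of $f_u$ with a finite measure.

**Theorem 4 (Heavy-Traffic Accuracy).** *Fix the routing, the log-concave service densities and $U$. As $\lambda\to\infty$,*
$$A(U)=p_0+\frac1\lambda\sum_{u\in U}p_u\max_{v\in U^\circ}\frac{\|G_{uv}\|_\infty}{\alpha_v}+o(1/\lambda).$$

*Proof:* See Appendix F. □

For a tandem with first black box $u$ and last black box $v$, this reads
$$A(U)\sim\lambda^{-1}\|f_u*f_{u+1}*\dots*f_v\|_\infty .$$
Instrumentation between $u$ and $v$ has no first-order effect. Convolution cannot raise the peak of a density, so with unit costs a block of consecutive black boxes is again asymptotically optimal, now for every fixed $n$.

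## 6. Conclusion

For Poisson arrivals and log-concave service, a recursion on the service variances determines the optimal end-to-end error of an infinite-server tandem up to constant factors, and yields a near-optimal allocation. In the two limits that we solve exactly, a tandem with unit costs should keep its black boxes together.

Two problems remain open. One is to extend Theorem 1 to general routing. The other is to treat processor sharing, where trajectories are dependent and our Poisson arguments do not apply.

## Appendix A. Standard Facts

**(F1)** Convolution preserves log-concavity, and it preserves symmetric unimodality. A log-concave density is unimodal, has a log-concave tail function and decays exponentially. If its variance is $\sigma^2$, it is bounded by $1/\sigma$ and its third absolute central moment is $O(\sigma^3)$ [14, 15]. Every density of variance $\sigma^2$ has essential supremum at least $1/(\sqrt{12}\,\sigma)$.

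**(F2)** Under (3), the density of the standardized total service time of $N$ queues converges uniformly to the standard normal density as $N\to\infty$. Along any sequence of such sums, Lyapunov's theorem gives weak convergence. Weak convergence of log-concave densities to a continuous density is uniform [16, Proposition 2].

**(F3)** The untagged trajectories form a stationary Poisson process $\Xi$, independent of the tagged trajectory. In a tandem, their departures from each queue are Poisson of rate $\lambda$. If $\Xi$ has intensity $\Lambda$, then for nonnegative $F$ and $\psi$,
$$\mathbb E\sum_{z\in\Xi}F(z,\Xi)=\int\mathbb EF(z,\Xi+\delta_z)\,\Lambda(dz),\qquad \mathbb E\,e^{\sum_{z\in\Xi}\psi(z)}=e^{\int(e^\psi-1)d\Lambda}.$$
The first identity is the Mecke equation. Bounded decreasing functions of $\Xi$ are positively correlated (the Harris–FKG inequality). See [17].

## Appendix B. Properties of the Index

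Let $\omega(a)=a$ for $a\le1$ and $\omega(a)=1+\log a$ for $a>1$. By (2),
$$W(D)\le\min\{s(D),\omega(a(D))\}.$$
For nonnegative weights $\nu_k$ supported on $U$, write $\nu(D)=\sum_{D_k\subset D}\nu_k$ and $\nu[j,k]=\sum_{i=j}^k\nu_i$.

**Lemma 1 (Energy Bounds).**

(a) *For all such weights, $\sum_D\nu(D)^2/a(D)\le7\sum_{j,k}\nu_j\nu_k/a[j,k]$.*

(b) *If $D$ is light and $W(D)>0$, then $\sum_{D'\subseteq D}\nu(D')^2/a(D')\ge\nu(D)^2/W(D)$. Equality holds if each node divides its weight among its children in proportion to their values of $W$.*

(c) *There are weights $w_k>0$, $k\in U$, with sum $W(U)$, such that $w_k\le\omega(\lambda\sigma_k)$ and, for an absolute constant $C_1$,*
$$\sum_{j<k}\frac{w_jw_k\,e^{w[j,k]/4}}{a[j,k]}\le C_1W(U).\tag{5}$$

*Proof:* (a) A node containing $D_j$ and $D_k$ contains the leaves between them, so it has $a(D)\ge a[j,k]/2$. Such nodes form a chain with doubling lengths. The sum of $1/a(D)$ over them is at most $2(1-2^{-1/2})^{-1}/a[j,k]\le7/a[j,k]$.

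(b) The claim holds at leaves. By induction and Cauchy–Schwarz, the proper descendants of $D$ contribute at least $\nu(D)^2/s(D)$, with equality for proportional division. Add $\nu(D)^2/a(D)$ and use (2).

(c) Give the root weight $W(U)$ and divide proportionally down the tree. Since $W(D)\le s(D)$, induction gives $w(D)\le W(D)\le\omega(a(D))$. By (b), the subtree of a maximal light node $D$ with $W(D)>0$ contributes $w(D)^2/W(D)\le w(D)$ to the first sum below. Hence
$$\sum_{D\text{ light}}\frac{w(D)^2}{a(D)}\le W(U),\qquad \sum_{|D|=2^h}w(D)^2\le\omega(2^{h/2})\,W(U).\tag{6}$$

Group the pairs $j<k$ by the integer $h$ with $2^{h-1}<a[j,k]^2\le2^h$. The leaves $D_j,\dots,D_k$ then lie in one node, or in two adjacent nodes, of length $2^h$. So $w[j,k]\le2\omega(2^{h/2})$, and the sum of $w_jw_k$ over the group is at most $2\sum_{|D|=2^h}w(D)^2$. The left side of (5) is therefore at most
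$$2\sqrt2\sum_De^{\omega(a(D))/2}\,\frac{w(D)^2}{a(D)}.$$
By (6), light nodes contribute $O(W(U))$, and level $h\ge1$ contributes $O(h2^{-h/4}W(U))$. Summing proves (5). □

## Appendix C. A Better-Informed Monitor

To bound $A(U)$ from above in a tandem, we give the monitor extra information that makes its posterior explicit.

Suppose a transaction arrives at black box $k$ at time $x$ and leaves at time $y$. Give it a height $h$, drawn uniformly from $[0,f_k(y-x)]$, and call $(x,y,h)$ its *mark*. Given $x$, the pair $(y,h)$ is uniform on the region under the graph of $f_k(\cdot-x)$.

Choose $\ell_k,\eta_k>0$ and tile $\mathbb R^2\times[0,\infty)$ by a grid of *bricks* of size $\ell_k\times\ell_k\times\eta_k$. A brick is *full* if $h\le f_k(y-x)$ at all its points. Its *members* are the transactions whose marks lie in it.

A transaction arriving in the $x$-side of a full brick becomes a member with probability $\ell_k\eta_k$. Its departure is then uniform on the $y$-side, whatever its arrival time. The mean number of untagged members of a full brick is
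$$b_k=\lambda\ell_k^2\eta_k.$$

The *wiring* of a full brick is the bijection from its members' arrival times to their departure times. Let $\mathcal G$ contain all timestamps, the arrival set and departure set of every full brick, and all arrival–departure pairs outside full bricks. It includes the monitor's observations.

**Lemma 2 (Bricks).**

(a) *At black box $k$, there is an event, depending only on a transaction's service time and height, on which its brick is full. This event has probability at least $1-4\ell_k/\sigma_k-3(\sigma_k\eta_k)^{2/3}$.*

(b) *Given $\mathcal G$, the wirings are independent and uniform.*

*Proof:* (a) Drop the subscript and put $t=y-x$. By unimodality, the brick is full if both $f(t-2\ell)$ and $f(t+2\ell)$ are at least $h+\eta$. This region lies under the graph of $f$, and its area is
$$\int_\eta^\infty\big(|\{f\ge z\}|-4\ell\big)_+dz\ \ge\ 1-\int\min(f,\eta)-4\ell/\sigma.$$
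Chebyshev's inequality gives $\int\min(f,\eta)\le2R\eta+\sigma^2/R^2$ for every $R>0$. Take $R=(\sigma^2/\eta)^{1/3}$.

(b) Condition on all trajectories before queue $k$ and on the brick memberships at $k$. Departures are then independent, and identically distributed within each full brick. So the wirings at $k$ are independent and uniform given the past and the part of $\mathcal G$ belonging to queue $k$. The law of each later part of $\mathcal G$ depends on the past only through the set of incoming timestamps, which does not depend on the wirings. □

Let $\mu$ be the conditional law, given $\mathcal G$, of the tagged transaction's timestamp, and write $\mu(i)$ for the mass on the timestamp of transaction $i$. It starts as a unit mass on the tagged transaction. By Lemma 2(b), the members of each full brick replace their masses by their average, and all other masses are unchanged. At the exit,
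$$A(U)\le\mathbb E\max_i\mu(i).\tag{7}$$

## Appendix D. Proof of Theorem 1

### D.1 The Lower Bound

Descend from the root, stopping at $D$ if $D$ is light, if $W(D)=0$, or if $D$ is heavy with $W(D)=1+\log a(D)$. At every node passed, $W(D)=s(D)$. The stopping nodes thus divide the tandem into blocks whose values sum to $W(U)$. Blocks with $W(D)=0$ contain no black box and are crossed using identifiers.

*Heavy blocks.* Let the block consist of queues $j,\dots,k$. The tracker adds their mean total service time to its current timestamp. It picks uniformly among the departures from $k$ within $2\sigma[j,k]$ of the result. If it started correctly, it succeeds with conditional probability
$$F_D=\frac{\mathbf 1\{\text{the tagged departure is in the window}\}}{1+N},$$
where $N$ counts the other departures in the window. Since $\mathbb EN=4a[j,k]\le8a(D)$, the inequalities of Chebyshev and Jensen give
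$$\mathbb EF_D\ge\frac{3/4}{1+8a(D)}\ge e^{-3W(D)}.$$

*Light blocks.* The tracker uses FIFO matching within the busy period at each black box. Busy periods are observable, because the timestamps determine the queue length up to an additive constant, and its minimum over time is almost surely zero.

Let $F_D$ indicate that no transaction changes order with the tagged one at a black box of the block. On this event the tracker crosses the block correctly. Given the tagged trajectory, the number of transactions that do change order with it is Poisson. If $M$ is its unconditional mean, Jensen's inequality gives $\mathbb EF_D\ge e^{-M}$. We show that $M\le70W(D)$.

Let $Z_k$ be the time of another transaction minus that of the tagged one, after queue $k$. Under the intensity measure, $Z$ is a random walk started from $\lambda$ times Lebesgue measure, and it keeps that distribution at every step. Its increments $\Delta_k$ are symmetric and log-concave, with variance $2\sigma_k^2$. Let $\nu_j$ be the measure of the event that its first sign change at a black box of the block occurs at $j$. Then $M=\sum_j\nu_j<\infty$.

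Condition on this event and on the walk before $j$, say with $Z_{j-1}=-z<0$. Then $Z_j$ has a nonincreasing density on $(0,\infty)$. By log-concavity, its tail at $t$ is
$$\frac{\mathbb P[\Delta_j>z+t]}{\mathbb P[\Delta_j>z]}\le\frac{\mathbb P[\Delta_j>t]}{\mathbb P[\Delta_j>0]}=\mathbb P[|\Delta_j|>t].$$
For $k\ge j$, giving $Z_j$ an independent fair sign does not change the law of $|Z_k|$. After this change, $Z_k$ is symmetric and unimodal, with variance at most $2\sigma[j,k]^2$. By (F1), its density has limit at least $1/(5\sigma[j,k])$ at the origin.

The event $|Z_k|\le\epsilon$ has total measure $2\lambda\epsilon$. Splitting it by the first sign change and letting $\epsilon\to0$ gives
$$\sum_{j\le k}\frac{\nu_j}{a[j,k]}\le5$$
for each $k$ in the block. Hence $\sum_{j,k}\nu_j\nu_k/a[j,k]\le10M$. Lemma 1(a,b) now gives $M^2/W(D)\le70M$, as required.

*Combining the blocks.* The tracker's accuracy is at least $\mathbb E\prod_DF_D$. Given the tagged trajectory, each $F_D$ is a nonnegative decreasing function of $\Xi$. By Harris–FKG, the conditional mean of the product is at least the product of the conditional means. By stationarity, each of these depends only on the tagged service times in its own block, so they are independent. Therefore
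$$A(U)\ge\prod_D\mathbb EF_D\ge e^{-70W(U)}.$$

### D.2 The Upper Bound

*Step 1: choice of bricks.* Take $w$ from Lemma 1(c) and put $\theta=\min\{1/50000,\,1/(224C_1)\}$. For $k\in U$, set
$$\beta_k=\theta w_k,\qquad \ell_k=\tfrac1{16}\sigma_ke^{-\beta_k},\qquad b_k=e^{\beta_k}-1,\qquad \eta_k=\frac{b_k}{\lambda\ell_k^2}.$$
Since $\omega(a)e^{\omega(a)/2}\le4a$, we have $\beta_ke^{5\beta_k}\le4\theta\lambda\sigma_k$. Thus
$$\sigma_k\eta_k\le\frac{256\,\beta_ke^{3\beta_k}}{\lambda\sigma_k}\le\frac{e^{-2\beta_k}}{48}.$$

Let $\chi_k$ indicate that the tagged brick at $k$ is full. By Lemma 2(a), the $\chi_k$ dominate independent indicators with failure probabilities at most $e^{-\beta_k}/2$. For $z=e^{-\beta_k/2}$ we have $z+(1-z)z^2/2\le\sqrt z$, because $\sqrt z-z\ge\sqrt z(1-z)/2$. Consequently
$$\mathbb E\exp\Big(-\tfrac12\sum_k\chi_k\beta_k\Big)\le e^{-\theta W(U)/4}.\tag{8}$$

*Step 2: only the tagged bricks need rewiring.* By (7), $A(U)^2\le r:=\mathbb E\sum_i\mu(i)^2$. Let $\xi$ be the true family of wirings and $\xi'$ an independent copy given $\mathcal G$. Then $r$ is the probability that $\xi$ and $\xi'$ send the tagged entry to the same exit.

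Let $S$ be the set of full bricks on the tagged path under $\xi$. Let $\xi''$ agree with $\xi$ on $S$ and with $\xi'$ elsewhere. The event $S=S_0$ depends only on the wirings in $S_0$. Hence $\xi''$ has the same law as $\xi$, and it has the same tagged path. Moreover, $\xi'$ is obtained from $\xi''$ by independently resampling the wirings in $S$. So $r$ is the probability that the exit is unchanged when only the bricks on the tagged path are rewired.

Equivalently, place a token on the tagged transaction. Whenever its carrier is a member of a brick in $S$, the token moves to a uniformly chosen member. Then $r$ is the probability that the token finishes on the tagged transaction.

*Step 3: repeated meetings.* Condition on the tagged trajectory and its marks. For another transaction $i$, let $\Gamma_i$ be the set of queues where it shares a full brick with the tagged transaction. The mean number of $i$ with $k\in\Gamma_i$ is $\chi_kb_k$.

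Let $j<k$, and let $\sigma'$ be the standard deviation of the total service time strictly between them. Given $j\in\Gamma_i$, the departure from $j$ is uniform on an interval of length $\ell_j$. By (F1), the arrival at $k$ falls in a given interval of length $\ell_k$ with probability at most $\ell_k/\max\{\ell_j,\ell_k,\sigma'\}$. The mean number of $i$ with $j,k\in\Gamma_i$ is therefore at most
$$\gamma_{jk}:=\frac{b_jb_k}{\lambda\max\{\ell_j,\ell_k,\sigma'\}}\le\frac{28\,\beta_j\beta_k\,e^{2(\beta_j+\beta_k)}}{a[j,k]}.$$
Here we used $\max\{\ell_j,\ell_k,\sigma'\}\ge e^{-\beta_j-\beta_k}\sigma[j,k]/(16\sqrt3)$. By (5),
$$\sum_{j<k}\gamma_{jk}e^{\beta[j,k]/2}\le28\,\theta^2C_1W(U)\le\theta W(U)/8.\tag{9}$$

*Step 4: departures without return.* Call $i$ a *repeater* if $|\Gamma_i|\ge2$. Call $k\in U$ *covered* if $\min\Gamma_i\le k\le\max\Gamma_i$ for some repeater. Let $N_k$ count the transactions with $\Gamma_i=\{k\}$.

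To finish on the tagged transaction, the token must be on it just before and just after each uncovered $k$. Otherwise its carrier would be a repeater covering $k$. Given all trajectories and marks, the token therefore finishes there with probability at most $\prod_{k\text{ uncovered}}(1+N_k)^{-1}$.

Given only the tagged trajectory and marks, the $N_k$ are independent of each other and of the repeaters. They are Poisson with means $\chi_kb_k-d_k$, where $d_k\ge0$ and $\sum_kd_k\le2\sum_{j<k}\gamma_{jk}$. A Poisson variable $N$ of mean $x$ satisfies
$$\mathbb E\frac1{1+N}=\frac{1-e^{-x}}x\le\frac1{1+x/2}\le(1+x)^{-1/2}.$$
Since $\log(1+\chi_kb_k-d_k)\ge\chi_k\beta_k-d_k$, averaging over the $N_k$ bounds the product by
$$\exp\Big(-\tfrac12\sum_k\chi_k\beta_k+\sum_{j<k}\gamma_{jk}+\tfrac12\sum_{i\text{ repeater}}\beta[\min\Gamma_i,\max\Gamma_i]\Big).$$
By (F3), the exponential of the last term has mean at most $\exp\sum_{j<k}\gamma_{jk}(e^{\beta[j,k]/2}-1)$. Now (8) and (9) give $r\le e^{-\theta W(U)/8}$. This proves the theorem with $c=\theta/16$. □

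## Appendix E. Proof of Proposition 1

We may assume $U=\{k_1,\dots,k_{2K}\}$ and $\varepsilon<1/4$. It suffices to prove the bound with $1+9\varepsilon$ in place of $1+\varepsilon$. Implicit constants depend only on $\lambda,\sigma_\pm,\varepsilon$.

Use $\ell=\sigma_-/16$ and $\eta=1/(48\sigma_+)$ at every black box, and put $b=\lambda\ell^2\eta$. By Lemma 2(a), a transaction lands in a full brick with probability at least $1/2$, whatever its past. Set $\kappa=\varepsilon be^{-4b}/4$ and $K_0=4/\kappa$.

Let $\mathcal F_r$ contain all labeled trajectories and marks through queue $k_r$. Let $z_r(i)$ be the time at which $i$ leaves that queue, with $z_0(i)$ its entry time. Let $\mu_r$ denote the masses at that point. They are $\mathcal F_r$-measurable, and $M_r=\max_i\mu_r(i)$ is nonincreasing in $r$.

Let $g_r$ be the density of the total service time strictly between $k_{r-1}$ and $k_r$, and define
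$$Y_r(x)=\sum_i\mu_{r-1}(i)\,g_r(x-z_{r-1}(i)).$$
Split the gap into two halves, so that $g_r=g'*g''$. Cauchy–Schwarz, Plancherel's theorem and (F1) give
$$\|g_r\|_\infty\le\frac1{2\pi}\int|\hat g_r|\le\|g'\|_2\|g''\|_2\le\rho:=\frac{2}{\sigma_-L^{0.45}}.\tag{10}$$

*Step 1: large masses decay.* Fix $t>0$ and put $\Phi_r=\sum_i(\mu_r(i)-t)_+^2$. Given $\mathcal F_{r-1}$, transactions land in bricks at $k_r$ independently. Let $p_i(B)$ be the probability that $i$ lands in the full brick $B$. Then
$$p_i(B)\le\frac b\lambda\rho,\qquad\sum_i\mu_{r-1}(i)p_i(B)\le\frac b\lambda\|Y_r\|_\infty.$$
Call $B$ *regular* if $|\sum_ip_i(B)-b|\le\varepsilon b$. Let $q_i$ be the conditional probability that $i$ lands in an irregular full brick.

Whether a timestamp at $k_{r-1}$ leads to such a brick is determined by $\mathcal G$. Since $\mu_{r-1}$ is the conditional law of the tagged timestamp, $\mathbb E\sum_i\mu_{r-1}(i)q_i$ is the probability that the tagged brick is full and irregular. Given the tagged trajectory and marks, the sum of $p_i(B)$ over untagged $i$ is a Poisson sum with mean $b$ and terms $O(\rho)$. Bernstein's inequality gives
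$$\mathbb E\sum_i\mu_{r-1}(i)q_i\le2e^{-\Omega(1/\rho)}\le L^{-5}.$$

Suppose now that
$$\|Y_r\|_\infty\le(1-2\varepsilon)\lambda t.\tag{11}$$
For regular $B$, the sum of $p_j(B)$ over transactions of mass above $t$ is at most $(1-2\varepsilon)b$. The sum over the others is therefore at least $\varepsilon b$. So if a transaction $i$ of mass above $t$ lands in $B$, then with probability at least $\varepsilon be^{-4b}$ it has exactly one companion, whose mass is at most $t$. Here we used $1-p\ge e^{-2p}$ for $p\le1/2$.

On this event, averaging at least halves the brick's contribution to $\Phi$. By convexity, no brick increases its contribution. Hence, under (11),
$$\begin{aligned}\mathbb E[\Phi_r\mid\mathcal F_{r-1}]&\le\Phi_{r-1}-2\kappa\sum_i(\mu_{r-1}(i)-t)_+^2\big(\tfrac12-q_i\big)\\&\le(1-\kappa)\Phi_{r-1}+\sum_i\mu_{r-1}(i)q_i.\end{aligned}$$
Let $\mathcal E$ be the event that (11) holds for $K$ consecutive indices ending at $r$. Since $Y_s$ is $\mathcal F_{s-1}$-measurable and $\Phi\le1$, iteration gives
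$$\mathbb E\big[(M_r-t)_+^2\mathbf 1_{\mathcal E}\big]\le e^{-\kappa K}+KL^{-5}\le2L^{-4}.\tag{12}$$

*Step 2: the first group.* With $t=\rho/((1-2\varepsilon)\lambda)$, condition (11) always holds. So (12) gives
$$\mathbb EM_K^2=O(L^{-0.9}).\tag{13}$$

*Step 3: the second group.* Put $\hat\mu_r(\tau)=\sum_j\mu_r(j)e^{\mathrm i\tau z_r(j)}$ and write
$$\hat\mu_r(\tau)=\sum_j\mu_{r-1}(j)e^{\mathrm i\tau z_r(j)}+\sum_j\big(\mu_r(j)-\mu_{r-1}(j)\big)e^{\mathrm i\tau z_r(j)}.$$
Given $\mathcal F_{r-1}$, the first sum has independent terms. Its mean is $\hat\mu_{r-1}\hat g_r\hat f_{k_r}$, and its variance is at most $\sum_j\mu_{r-1}(j)^2\le M_{r-1}$.

For the second sum, condition also on the brick memberships. Its coefficients sum to zero within each full brick and vanish elsewhere, and departures within a full brick are i.i.d. So it has mean zero and variance at most $\sum_j(\mu_r(j)-\mu_{r-1}(j))^2\le M_{r-1}$.

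Each step thus adds a martingale difference of conditional variance at most $4M_{r-1}$, and multiplies earlier ones by a number of modulus at most one. For $K<r\le2K$ and every $\tau$, this gives
$$\operatorname{Var}(\hat\mu_{r-1}(\tau)\mid\mathcal F_K)\le4KM_K.$$
It also shows that $\bar Y_r=\mathbb E[Y_r\mid\mathcal F_K]$ is the convolution of $g_{K+1}$ with a probability measure. By (F2), $\|\bar Y_r\|_\infty\le(1+\varepsilon)/\sqrt{2\pi V}$. Fourier inversion, Minkowski's inequality and (10) give
$$\mathbb E\big[\|Y_r-\bar Y_r\|_\infty^2\mid\mathcal F_K\big]\le4K\rho^2M_K.$$

Now take
$$t=\frac{1+2\varepsilon}{(1-2\varepsilon)\lambda\sqrt{2\pi V}},$$
and let $\mathcal E$ be the event that (11) holds for all $K<r\le2K$. By Chebyshev's inequality and a union bound,
$$\mathbb P[\mathcal E^c\mid\mathcal F_K]=O(K^2V\rho^2M_K)=O(K^2L^{0.1}M_K).$$
On $\mathcal E^c$ we use $M_{2K}\le M_K$. Then (7), (12) and (13) yield
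$$A(U)\le t+2L^{-2}+\mathbb E[M_K\mathbf 1_{\mathcal E^c}]\le t+O(K^2L^{-0.8}).$$
The last term is $o(t)$ because $V\le\sigma_+^2L$, and $(1+2\varepsilon)/(1-2\varepsilon)\le1+8\varepsilon$. □

## Appendix F. Proof of Theorem 4

If the tagged route avoids $U$, identifiers reveal its exit. Otherwise, condition on its trajectory up to its first arrival at a black box $u$, and move the time origin to that arrival. We show that the best conditional accuracy is
$$\lambda^{-1}\Big(\max_{v\in U^\circ}\|G_{uv}\|_\infty/\alpha_v+o(1)\Big),\tag{14}$$
uniformly in the conditioning.

Call a departure from a black box *final* if the transaction never visits $U$ again. Identifiers show which departures are final and link them to their exits. Let $q_v$ be the probability that a departure from $v$ is final.

### F.1 The Lower Bound

For $v\in U^\circ$, the untagged final departures from $v$ are Poisson of rate $\lambda\alpha_vq_v$. Selecting the first final departure from $v$ after time $t$ succeeds with probability
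$$\int_0^\infty q_vG_{uv}(t+s)e^{-\lambda\alpha_vq_vs}ds=\frac{G_{uv}(t)+o(1)}{\lambda\alpha_v}$$
at each Lebesgue point $t$ of $G_{uv}$. Optimizing over $t$ and $v$ gives the lower bound in (14).

### F.2 The Upper Bound

*Step 1: adding records.* Let $O$ be the records of the untagged trajectories, whose intensity we write as $\lambda\mathsf m$. For a finite measure $Q$ on finite sets of records and a test function $F$ with values in $[0,1]$, put
$$\langle Q\rangle=\int\mathbb EF(O\cup o)\,Q(do).$$
Let $|Q|$ be the total mass, which is $O(1)$ throughout. The product $QQ'$ adds independent samples from $Q$ and $Q'$, and $\mathbf 1$ adds nothing. For a probability measure $R$, write $Q\approx R$ if, for every $F$,
$$\big|\langle Q\rangle-|Q|\langle R\rangle\big|\le(\log\lambda)^{O(1)}\big(\lambda^{-1/4}\langle R\rangle+\lambda^{-2}\big).$$
Implicit constants depend only on the network and $U$. The following rules follow from the definition, the first by averaging $F$.

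- Both sides may be multiplied by a probability measure.
- The relation is symmetric between probability measures.
- One may chain $(\log\lambda)^{O(1)}$ relations, or add that many with a common right side.
- If $S\approx\mathbf 1$ is a probability measure and $QS\approx R$, then $Q\approx R$. We call this *cancellation*.

Suppose $Q$ adds one whole trajectory and has density $\psi$ with respect to $\mathsf m$. We claim that
$$\int\psi^p\,d\mathsf m=O(1)\ \text{ for }1\le p\le8\quad\Longrightarrow\quad Q\approx\mathbf 1.\tag{15}$$
By the Mecke equation, $\langle Q\rangle=\mathbb E[F(O)X]$ with $X=\lambda^{-1}\sum_{z\in\Xi}\psi(z)$. The mean of $X$ is $|Q|$ and its $p$th cumulant is $O(\lambda^{1-p})$. Hence $\mathbb E(X-|Q|)^8=O(\lambda^{-4})$. Splitting according to whether $|X-|Q||\le\lambda^{-1/4}$ proves (15).

The route length $N$ has all moments. So (15) applies whenever $\psi=O(N^2)$ and $\psi$ vanishes unless the trajectory has a timestamp in a given interval of bounded length.

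*Step 2: heads and tails.* Cutting a trajectory at a visit to a black box $k$ gives a *head*, ending with the arrival, and a *tail*, starting with the departure. Since $k$ has no identifiers, the trajectory's records are just the union of those of the two pieces.

Let $H_k(x)$ be the law of a typical head ending at time $x$, and $T_k(y)$ the law of a tail starting at time $y$. Trajectories with a distinguished visit to $k$ have intensity
$$\lambda\alpha_k\,H_k(x)\,f_k(y-x)\,T_k(y)\,dx\,dy.\tag{16}$$
Choose $\ell>0$ and times $t_k$ so that each $f_k$ is bounded away from zero on $[t_k-2\ell,t_k+2\ell]$. Let $\bar H_k(x)$ and $\bar T_k(x)$ be the averages of $H_k$ and $T_k$ over $[x,x+\ell]$.

Let $H=\int\phi(x)H_k(x)dx$, where $\phi\ge0$ is bounded and supported in $[x_0,x_0+\ell]$. By (15) and (16), for $|x-x_0|\le\ell$,
$$H\,\bar T_k(x_0+t_k)\approx\mathbf 1,\qquad\bar H_k(x)\,\bar T_k(x_0+t_k)\approx\mathbf 1.\tag{17}$$
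Multiply the first relation by $\bar H_k(x)$ and cancel the second. This gives $H\approx\bar H_k(x)$. Tails are treated in the same way. Chaining and adding over intervals, we obtain
$$\int\phi(x)H_k(x)\,dx\approx\bar H_k(0),\qquad\int\phi(y)T_k(y)\,dy\approx\bar T_k(0)\tag{18}$$
for every bounded $\phi\ge0$ of bounded integral supported within $O(\log\lambda)$ of the origin. By exponential decay, (18) also holds when $\phi$ is a service density, possibly reflected and shifted by $O(\log\lambda)$.

*Step 3: the middle of the route.* The total sojourn time has an exponential moment. Hence, for a large constant $C$, the tagged final departure occurs by time $C\log\lambda$ except with probability $O(\lambda^{-2})$.

Consider a final departure from $v$ at time $y\le C\log\lambda$. Let $Q_{v,y}$ be the unnormalized law of the tagged records strictly between the first arrival at $u$ and this departure. It has two parts.

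- Paths run from a departure from $u$ at some time $s$ to an arrival at $v$ at some time $e$. They are weighted by $f_u(s)f_v(y-e)$ and integrated over $s$.
- If $u=v$, there is also the single-visit term $f_u(y)\mathbf 1$.

Its total mass is $G_{uv}(y)$. We claim that
$$Q_{v,y}\approx R_v:=\bar T_u(0)\bar H_v(0).\tag{19}$$
The single-visit term satisfies this by (17) and (18). Divide the other part into $O(\log^2\lambda)$ pieces $Q$, with $s\in[s_0,s_0+\ell)$ and $e\in[e_0,e_0+\ell)$. The product
$$\bar H_u(s_0-t_u)\,Q\,\bar T_v(e_0+t_v)$$
adds one whole trajectory. Its density with respect to $\mathsf m$ is bounded by a constant times the number of pairs of visits compatible with these intervals. By (15), the product is $\approx\mathbf 1$. Multiply by $\bar T_u(s_0)\bar H_v(e_0)$ and cancel twice using (17). This gives $Q\approx\bar T_u(s_0)\bar H_v(e_0)\approx R_v$. Adding the pieces proves (19).

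*Step 4: the tracker selects only one exit.* Fix a tracker. For a tail $\zeta$ starting with a final departure, let $F_\zeta(o)$ be the probability that the tracker selects the exit of $\zeta$ when shown $o$, $\zeta$ and the tagged head. Let $I_v(Q_y)$ denote $\langle Q_y\rangle$, computed with $F=F_\zeta$ and integrated against $T_v(y)(d\zeta)\,dy$ over such tails with $0\le y\le C\log\lambda$.

By (19), the tracker's accuracy is
$$\sum_{v\in U^\circ}I_v(Q_{v,y})+O(\lambda^{-2})\le\sum_{v\in U^\circ}\big(\|G_{uv}\|_\infty+o(1)\big)I_v(R_v)+o(1/\lambda).\tag{20}$$
The probability that it selects the exit of an untagged transaction is at most one. By the Mecke equation and (16),
$$\sum_{v\in U^\circ}\lambda\alpha_vI_v(S_{v,y})\le1,\qquad S_{v,y}=\Big(\int f_u(s)T_u(s)\,ds\Big)\Big(\int f_v(y-x)H_v(x)\,dx\Big).$$
The two factors of $S_{v,y}$ are the rest of the tagged trajectory and the head of the selected transaction. By (18), $S_{v,y}\approx R_v$, so $\sum_v\lambda\alpha_vI_v(R_v)\le1+o(1)$. Substituting this into (20) proves the upper bound in (14). □
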